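# Rank Identification in Iterative Weighted Schatten-p Minimization: a Sharp Decay Threshold for Bounded Iterates

Claude

*Autonomous unpublished manuscript*

***Abstract*—The IS-p algorithm of Zhu et al. (1 ≤ p ≤ 2) completes a matrix through convex subproblems whose weights are smoothed by a nonincreasing parameter δ_k. Its convergence theorem asserts that the differences between the singular values of consecutive iterates vanish. We show that this can fail when δ_k → 0, and we prove stronger guarantees for explicit schedules, with arbitrary data and sampling patterns. Let δ_k = k^(−a), a > 0, and suppose that the iterates are bounded. For a ≤ p/2, the steps are square-summable, and along a set of iterations of density one the subproblem value tends to an integer r and all cluster points have rank r. For every a > p/2, this identification fails on a 3×3 completion problem with a suitable start. For a ≤ p/4, it holds along the whole sequence. For matrices with m rows and a ≤ p/(6m), the steps vanish and all cluster points have the same rank even without boundedness. If δ_k instead approaches a positive limit fast enough, the iterates themselves converge, for both matrices and tensors.**

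***Index Terms*—Matrix Completion; Iterative Reweighting; Rank Identification.**

## I. Introduction

Low-rank matrix completion is a standard way to infer missing measurements, such as the latencies between the nodes of a network. Since rank minimization is NP-hard, it is often replaced by a sequence of weighted norm minimizations. Zhu, Liu, Niu, Li and Zhao [1] introduced one such family, IS-p, which ranges from the nuclear norm ($p=1$) to the Frobenius norm ($p=2$).

Theorem 1 of [1] states that, for any nonincreasing smoothing parameters $\delta_k>0$, the iterates satisfy $\sigma_i(X^{k+1})-\sigma_i(X^k)\to0$ and their rank converges. Its proof needs $\inf_k\delta_k>0$. The claim on rank also does not follow from the claim on singular values, because rank is discontinuous. Yet the weighted objective approximates the rank only as $\delta_k\to0$, and the experiments in [1] use this regime.

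In this paper, we analyze IS-p in both regimes, for all $p\in[1,2]$. We assume no incoherence, isometry property or genericity. We make four contributions.

*First*, we prove that bounded iterates have square-summable steps and identify a rank if $\log(\delta_k/\delta_{k+1})=O(\delta_k^{2/p})$ and $\delta_k\to0$. Identification holds along a set of iterations of density one, and along all iterations if the exponent is $4/p$. A safeguarded geometric schedule is also covered. With the exponent $6m/p$, we obtain vanishing steps and a common rank of all cluster points without assuming boundedness.

*Second*, we show that the threshold $a=p/2$ for $\delta_k=k^{-a}$ is exact for every $p$ when arbitrary feasible starts are allowed. We also give a counterexample to Theorem 1 of [1] as stated.

*Third*, when $\delta_k$ approaches a positive limit at a suitable rate, we prove that the iterates converge along a path of finite length. This includes $p=1$, where the subproblem may have many solutions.

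*Fourth*, we extend the finite-length result and the basic identification result to the tensor algorithm, for which [1] gives no convergence proof.

Sec. II reviews related work. Sec. III states the main theorems, and Sec. IV proves them. Sec. V gives the counterexamples, Sec. VI treats tensors, and Sec. VII concludes.

## II. Relation to Prior Work

Reweighted rank minimization by descent on a log-determinant goes back to Fazel, Hindi and Boyd [2]. For smoothing bounded away from zero, Mohan and Fazel proved that the steps vanish for the reweighted trace heuristic [3] and for IRLS-0 [4]. The latter is IS-2 with affine constraints, up to transposition.

The closest work is Krämer's study of IRLS-0 [5] and of its tensor version [6]. Theorem 3.9 of [5] gives vanishing steps when both the iterates and the log-determinants stay bounded. This excludes iterates that approach a rank-deficient matrix as $\delta_k\to0$. For that regime, it gives a subsequence that approaches stationary points, under a rule that uses the distance to the stationary set. Krämer also bounds the trailing singular values of *global* minimizers and exhibits divergent iterates. Our Lemma 3 gives a spectral gap at all bounded, approximately stationary points.

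Other guarantees concern different settings. Global recovery by IRLS for the convex nuclear norm is known under null space properties [7], [8]. Fast local convergence is known for a log-determinant method with two-sided weights [9]. Finite rank identification is known for a proximal method with a Schatten quasi-norm penalty [10].

We borrow three general techniques. Testing inequalities on definable curves follows Kurdyka [11]. The final summation in Theorem 3 is the usual Łojasiewicz argument, developed for majorization methods in [12]. The bound on near-critical values in Lemma 4 follows Yomdin's quantitative Sard theory [13].

## III. Rank Identification via Schatten-p Norm Minimization

### A. Problem Definition and the Algorithm

Fix $p\in[1,2]$ and a nonempty closed convex semialgebraic set $\mathcal C\subset\mathbb R^{m\times n}$. Matrix completion is the case
$$\mathcal C=\{X:\ |X_{ij}-M_{ij}|\le\tau,\ (i,j)\in\Omega\}.$$
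We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_p$ for the Schatten norm. Let $P_X=(XX^\top)^{1/2}$, with eigenvalues $\sigma_1(X)\ge\dots\ge\sigma_m(X)$, and define
$$Q_{X,\delta}(Z)=\|LZ\|_p^p,\qquad L=(P_X^p+\delta I)^{-1/p}.$$

**Algorithm 1** IS-p [1]

1. **Input:** $X^1\in\mathcal C$ and $\delta_1>0$.
2. **For** $k=1,2,\dots$, let $X^{k+1}$ be any minimizer of $Q_{X^k,\delta_k}$ over $\mathcal C$, and choose $\delta_{k+1}\in(0,\delta_k]$.

In [1], $X^1$ minimizes $\|\cdot\|_p$ over $\mathcal C$, which we call the *default start*. Our $\delta_k$ is denoted $\delta^{k-1}$ there.

Throughout, $s=\delta^{1/p}$ and $\lambda=\log(1/\delta)$, with the same convention for $s_k$ and $\lambda_k$. Put $t_k=\log(\delta_k/\delta_{k+1})$ and
$$\Phi_\delta(X)=\sum_{i=1}^m\log\Big(1+\frac{\sigma_i(X)^p}{\delta}\Big),\qquad N_\delta(X)=Q_{X,\delta}(X)=\sum_{i=1}^m\frac{\sigma_i(X)^p}{\sigma_i(X)^p+\delta}.$$
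We abbreviate
$$\Phi_k=\Phi_{\delta_k}(X^k),\qquad D_k=\Phi_k-\Phi_{\delta_k}(X^{k+1}),\qquad q_k=Q_{X^k,\delta_k}(X^{k+1}).$$

Full-rank iterates can converge to a low-rank matrix, so their exact rank says little. We say that rank $r$ is *identified* along an infinite set $\mathcal K$ if, as $k\to\infty$ in $\mathcal K$,
$$\liminf\sigma_r(X^k)>0,\qquad \sigma_{r+1}(X^k)^p/\delta_k\to0,\qquad q_k\to r.\tag{1}$$
Here $\sigma_0=\infty$ and $\sigma_{m+1}=0$. Every cluster point along $\mathcal K$ is then a feasible matrix of rank exactly $r$.

Informally, one iteration turns the column space by about $s_k^2$ times the gradient of $\Phi_{\delta_k}$. The column space can therefore freeze too early if $\sum s_k^2<\infty$. For $\delta_k=k^{-a}$, this happens when $a>p/2$.

### B. Convergence Guarantees

**Theorem 1.** *Suppose that $\delta_k\to0$, that the iterates are bounded, and that for some $\Lambda>0$ and all $k$,*
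$$t_k\le\Lambda,\qquad \min\{t_k,D_k\}\le\Lambda\delta_k^{2/p}.\tag{2}$$

*(a) We have $\sum_k\|X^{k+1}-X^k\|^2<\infty$.*

*(b) Some rank $r$ is identified along an infinite set $\mathcal K$ with $\sum_{k\notin\mathcal K}\delta_k^{2/p}<\infty$. All cluster points of the whole sequence have rank at most $r$.*

*(c) If $t_k=O(\delta_k^{4/p})$, then rank $r$ is identified along the whole sequence.*

*(d) If some cluster point is isolated in $\{X\in\mathcal C:\operatorname{rank}X\le r\}$, then $X^k$ converges, and rank $r$ is identified along the whole sequence.*

Condition (2) holds if $t_k=O(s_k^2)$, and so for $\delta_k=\delta_1k^{-a}$ with $0<a\le p/2$. In this case $s_k^{-2}$ has bounded increments, so $\sum_{k\notin\mathcal K}1/k<\infty$. Hence $\mathcal K$ has density one by Kronecker's lemma.

Condition (2) also holds for the following safeguarded schedule: divide $\delta_k$ by a fixed $\eta>1$ if $D_k\le\delta_k^{2/p}$, and keep it otherwise. This schedule tends to zero, since (5) below gives $D_k\to0$ for constant $\delta$.

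Boundedness is automatic if $\mathcal C$ includes bounds on the missing entries. A slower schedule removes this assumption.

**Theorem 2.** *Suppose that $\delta_k\to0$ and $t_k=O(\delta_k^{6m/p})$. Then $\|X^{k+1}-X^k\|=O(\delta_k^{1/p})$. All cluster points, if there are any, have the same rank and the same product of nonzero singular values. That rank is identified along every bounded subsequence.*

**Theorem 3.** *Suppose that $\delta_k\to\delta_*>0$. Then the iterates are bounded, $\sum_k\|X^{k+1}-X^k\|^2<\infty$, and every cluster point $\bar X$ is stationary, in the sense that*
$$\Phi_{\delta_*}(Z)\ge\Phi_{\delta_*}(\bar X)-6\delta_*^{-2/p}\|Z-\bar X\|^2\qquad(Z\in\mathcal C).$$
*If $\sum_k(\delta_k-\delta_*)^\theta<\infty$ for some $\theta\in(0,1)$, then $\sum_k\|X^{k+1}-X^k\|<\infty$, and $X^k$ converges.*

Singular values are 1-Lipschitz, so each theorem implies $\sigma_i(X^{k+1})-\sigma_i(X^k)\to0$.

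## IV. Convergence Analysis

### A. Supporting Lemmas

The first two lemmas are proved in the appendix. Their explicit dependence on $\delta$ produces the threshold. The letter $C$ denotes constants independent of $k$ and $\delta$.

**Lemma 1.** *For all $X,Z$ and $\delta>0$,*
$$0\le\big[Q_{X,\delta}(Z)-Q_{X,\delta}(X)\big]-\big[\Phi_\delta(Z)-\Phi_\delta(X)\big]\le6\|Z-X\|^2/s^2.$$

**Lemma 2.** *If $\|X^k\|,\|X^{k+1}\|\le R$, then $\|X^{k+1}-X^k\|^2\le C_{p,m}(R+s_k)^2D_k$.*

For $X\in\mathcal C$, let $\Delta(X,\delta)=Q_{X,\delta}(X)-\min_{\mathcal C}Q_{X,\delta}\ge0$. Lemma 1 gives
$$D_k\ge\Delta(X^k,\delta_k)=N_{\delta_k}(X^k)-q_k,\tag{3}$$
$$\Delta(X,\delta)\ge\Phi_\delta(X)-\Phi_\delta(Z)-6\|Z-X\|^2/s^2\qquad(Z\in\mathcal C).\tag{4}$$
Since $\partial\Phi_\delta/\partial\lambda=N_\delta$ is nondecreasing in $\lambda$,
$$\Phi_{k+1}\le\Phi_k-D_k+t_kN_{\delta_{k+1}}(X^{k+1})\le\Phi_k-D_k+mt_k.\tag{5}$$

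"Definable" will refer to the real field with all real power functions, which is o-minimal and polynomially bounded [14]. The set $\mathcal C$ and the functions $\sigma_i$, $\Delta$ and $e^{\Phi}$ are definable. We use the following standard facts [14], [15].

- **(F1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. Over small $u>0$, a definable subset of the $(u,y)$-plane is a finite union of graphs of definable functions and bands delimited by them.
- **(F2)** Near $0^+$, a definable function $f$ either vanishes, or is $C^1$ with $f(u)\sim cu^\gamma$, $c\ne0$, and $uf'(u)/f(u)\to\gamma$. Thus a bounded definable curve satisfies $\|X'(u)\|\le u^{-\theta}$ near $0^+$ for some $\theta<1$.
- **(F3)** In a definable family, each member contained in a ball of radius $R$ is a union of at most $C$ pieces, and any two points of a piece are joined within it by a path of length at most $CR$.

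For (F3), take the pieces to be cells. They admit a definable family of connecting paths, whose coordinates have a uniformly bounded number of monotone pieces.

**Lemma 3** (Spectral gap). *Fix $R,\Lambda>0$, and let*
$$\mathcal G_\delta=\{X\in\mathcal C:\ \|X\|\le R,\ \Delta(X,\delta)\le\Lambda s^2\}.$$
*There are $c,\epsilon>0$ such that, for small $\delta$, each singular value $\sigma$ of each $X\in\mathcal G_\delta$ satisfies $\sigma\ge c$ or $\sigma^p\le\delta^{1+\epsilon}$.*

*Proof.* Consider a definable curve $X(u)\in\mathcal G_u$, and put $f_i(u)=\sigma_i(X(u))^p$. Each $f_i$ that does not vanish near $0^+$ has an exponent $\gamma_i\ge0$. We claim that no exponent lies in $(0,1]$.

Suppose that $\gamma_j\in(0,1]$. Then $f_j(u)/\delta$ is bounded away from zero for $u\in[\delta/2,\delta]$. For small $\delta$ and such $u$, (F2) gives
$$u\frac{d}{du}\Phi_\delta(X(u))=\sum_{f_i\ne0}(\gamma_i+o(1))\frac{f_i(u)}{f_i(u)+\delta}\ge c_0>0.$$
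Set $h=(\Lambda+1)s^2/c_0$ and $Z=X((1-h)\delta)$. Integration gives $\Phi_\delta(X(\delta))-\Phi_\delta(Z)\ge c_0h$. Also $\|Z-X(\delta)\|=o(h)$, because $u\|X'(u)\|\to0$. Now (4) yields $\Delta(X(\delta),\delta)\ge(\Lambda+1-o(1))s^2$, a contradiction. This proves the claim.

Fix $i$, and split $\mathcal G_\delta$ according to whether $\sigma_i^p\le\sqrt\delta$. By (F1), each part is either empty for all small $\delta$ or nonempty for all small $\delta$.

In the part with $\sigma_i^p\le\sqrt\delta$, select a definable curve on which $\sigma_i^p$ is at least half its supremum. Either $f_i$ vanishes or $\gamma_i\ge1/2$, and then $\gamma_i>1$ by the claim. This bounds the supremum by $\delta^{1+\epsilon}$.

In the other part, select a curve on which $\sigma_i^p$ is at most twice its infimum. Here $\gamma_i\le1/2$, so $\gamma_i=0$, and the infimum stays away from zero. □

**Lemma 4** (Trapping). *Let $\beta\ge0$ and $\mu>0$. Suppose that $\delta_k\to0$, $\|X^k\|\le Rs_k^{-\beta}$ and $t_k\le\Lambda s_k^{2+2\beta+2\mu}$. Then $\Phi_k-\rho\lambda_k$ converges for some $\rho\ge0$, and for all large $k$ and all $l>k$,*
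$$\sum_{j=k}^{l-1}D_j\le Cs_k^\mu+(m+1)\sum_{j=k}^{l-1}t_j.\tag{6}$$

*Proof.* Put $g=s^{\beta+\mu}$ and
$$\mathcal S_\delta=\{X\in\mathcal C:\ \|X\|\le Rs^{-\beta},\ \Delta(X,\delta)\le(m+1)\Lambda s^2g^2\}.$$
If $X^k\notin\mathcal S_{\delta_k}$, then $D_k\ge(m+1)t_k$, and (5) gives $\Phi_{k+1}\le\Phi_k-t_k$. Since $\Phi_k\ge0$ and $\sum t_k=\infty$, we have $X^k\in\mathcal S_{\delta_k}$ infinitely often.

By (4), the values of $\Phi_\delta$ at two points of $\mathcal S_\delta$ within distance $s^2g$ differ by at most $Cs^2g^2$. Cut the paths in (F3) into arcs of length at most $s^2g$. It follows that $\Phi_\delta$ varies by at most $Cgs^{-\beta}=Cs^\mu$ on each piece. Thus $\Phi_\delta(\mathcal S_\delta)$ has measure at most $C_0s^\mu$.

By (F1), there are finitely many functions $c_i(\delta)\ge0$, with $e^{c_i}$ definable, such that every value in $\Phi_\delta(\mathcal S_\delta)$ is within $C_0s^\mu$ of one of them. One of these functions, say $c$, satisfies
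$$|\Phi_k-c(\delta_k)|\le C_0s_k^\mu\quad\text{for infinitely many }k.\tag{7}$$
By (F2), $c-\rho\lambda$ converges and $dc/d\lambda\to\rho$, for some $\rho\ge0$.

Each ratio $(c_i-c)/s^\mu$ has a limit in $[-\infty,\infty]$. Indeed, if $e^{c_i-c}\to1$, apply (F2) to $e^{c_i-c}-1$, and otherwise the limit is infinite. We can therefore choose $A>C_0$ so large that, for small $\delta$, both barriers $b_\pm=c\pm As^\mu$ are more than $s^\mu$ away from $\Phi_\delta(\mathcal S_\delta)$.

For either barrier $b$, we eventually have $db/d\lambda\ge-1$, so
$$\Phi_{k+1}-b(\delta_{k+1})\le\Phi_k-b(\delta_k)-D_k+(m+1)t_k.$$
Suppose that $k$ is large and $\Phi_k\le b(\delta_k)$. If $\Phi_k\le b(\delta_k)-s_k^\mu$, the right side is nonpositive because $t_k=o(s_k^\mu)$. Otherwise $X^k\notin\mathcal S_{\delta_k}$, and it is again nonpositive. Hence neither barrier can be crossed upward.

Together with (7), this gives $|\Phi_k-c(\delta_k)|\le As_k^\mu$ for all large $k$. The first assertion follows. Summing (5) and using $dc/d\lambda\ge-1$ gives (6). □

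### B. Vanishing Smoothing

For $0\le r\le m$, we split the potential as $\Phi_\delta-r\lambda=H_r+T_r$, where
$$H_r(X,\delta)=\sum_{i\le r}\log(\sigma_i(X)^p+\delta),\qquad T_r(X,\delta)=\sum_{i>r}\log\Big(1+\frac{\sigma_i(X)^p}\delta\Big).$$

*Proof of Theorem 1.* **Parts (a) and (b).** Fix any $\Lambda'\ge2m\Lambda$, and call $k$ *settled* if $D_k\le\Lambda's_k^2$. For unsettled $k$, (2) gives $t_k\le D_k/(2m)$, and so
$$\Phi_{k+1}\le\Phi_k-D_k/2.\tag{8}$$
If all large $k$ were unsettled, then $\sum D_k$ and hence $\sum t_k$ would be finite, contrary to $\delta_k\to0$. The set $\mathcal K$ of settled indices is thus infinite.

Let $k$ be large and settled. By (3) and Lemma 3, $X^k$ has $r_k$ singular values that are at least $c$, and the others satisfy $\sigma^p\le\delta_k^{1+\epsilon}$. We may assume $\epsilon\le1/2$. Then
$$|H_{r_k}(X^k,\delta_k)|\le C,\qquad 0\le T_{r_k}(X^k,\delta_k)\le m\delta_k^\epsilon.\tag{9}$$
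Lemma 2 gives $\|X^{k+1}-X^k\|\le Cs_k$, so $H_{r_k}(\cdot,\delta_k)$ changes by $O(s_k)$ in this step. As $D_k\ge0$, it follows that $T_{r_k}(X^{k+1},\delta_k)\le C\delta_k^\epsilon$. Using $x/(1+x)\le\log(1+x)$ and $t_k\le\Lambda$, we get
$$N_{\delta_{k+1}}(X^{k+1})\le r_k+e^\Lambda T_{r_k}(X^{k+1},\delta_k)\le r_k+C\delta_k^\epsilon.$$

Let $r=\liminf_{k\in\mathcal K}r_k$ and $E_k=\Phi_k-r\lambda_k$. The last bound, (5) and (8) show that
$$E_{k+1}\le E_k-D_k/2+Ct_k\delta_k^\epsilon\tag{10}$$
for every large $k$ that is unsettled, or settled with $r_k\le r$. The error terms are summable, since
$$\sum_kt_k\delta_k^\epsilon\le e^{\epsilon\Lambda}\int_{\lambda_1}^\infty e^{-\epsilon\lambda}\,d\lambda.$$

Take a large settled $k_0$ with $r_{k_0}=r$. Suppose that $k>k_0$ is the first settled index with $r_k>r$. Then (9) and (10) give $E_k\le C$, with $C$ independent of $k_0$. But (9) also gives $E_k\ge(r_k-r)\lambda_k-C$. This is impossible if $k_0$ is large enough.

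Therefore $r_k=r$ for all large settled $k$, and (10) holds for all large $k$. Since $E_k$ is bounded below on $\mathcal K$, we conclude that
$$\sum_kD_k<\infty,\qquad E_k\to E_*\in\mathbb R.\tag{11}$$
Lemma 2 now gives (a). Relations (3) and (9) give (1) along $\mathcal K$, and $\sum_{k\notin\mathcal K}s_k^2\le\sum D_k/\Lambda'$. A cluster point of rank $r'$ forces $\Phi_k\ge r'\lambda_k-C$ along a subsequence, so $r'\le r$. This proves (b).

By (11), neither $r$ nor $E_*$ depends on $\Lambda'$. Put $\pi(X)=\prod_{i\le r}\sigma_i(X)^p$. By (9), $\pi(X^k)\to e^{E_*}$ along $\mathcal K$. If this limit holds along the whole sequence, then $\sigma_r(X^k)$ stays away from zero, $H_r\to E_*$ and $T_r\to0$. In that case (1) holds along the whole sequence.

**Part (c).** Apply Lemma 4 with $\beta=0$ and $\mu=1$. Let $k$ be large, and let $l\ge k$ be the first settled index. For $k\le j<l$ we have $D_j>\Lambda's_j^2\ge2(m+1)t_j$. By (6), both $\sum_{j=k}^{l-1}D_j$ and $\sum_{j=k}^{l-1}t_j$ are at most $Cs_k$. In particular, $s_j\ge s_k/2$ in this range. Lemma 2 then gives
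$$\|X^l-X^k\|\le C\sum_{j=k}^{l-1}\sqrt{D_j}\le\frac{2C}{s_k\sqrt{\Lambda'}}\sum_{j=k}^{l-1}D_j\le\frac{C'}{\sqrt{\Lambda'}},$$
where $C'$ does not depend on $\Lambda'$. The function $\pi$ is uniformly continuous on bounded sets. Letting $k\to\infty$ and then $\Lambda'\to\infty$ gives $\pi(X^k)\to e^{E_*}$.

**Part (d).** A bounded sequence with vanishing steps has a connected set of cluster points. By (b) and the isolation assumption, this set is a single point. Hence $X^k$ converges, and $\pi(X^k)\to e^{E_*}$. □

*Proof of Theorem 2.* Summing (5) gives $\Phi_k\le m\lambda_k+C$. Thus $\sigma_1(X^k)^p\le C\delta_k^{1-m}$, and $\|X^k\|=O(s_k^{1-m})$. Apply Lemma 4 with $\beta=m-1$ and $\mu=2m$, for which $2+2\beta+2\mu=6m$. Taking $l=k+1$ in (6) gives $D_k=O(s_k^{2m})$. Since $s_{k+1}/s_k\to1$, Lemma 2 gives $\|X^{k+1}-X^k\|=O(s_k)$.

As $D_k=O(s_k^2)$, Lemma 3 gives (9) along any bounded subsequence. Since $\Phi_k-\rho\lambda_k$ converges, $r_k=\rho$ eventually along that subsequence. With (3), this proves (1) for $r=\rho$. Finally, every cluster point $\bar X$ satisfies $p\sum_{i\le\rho}\log\sigma_i(\bar X)=\lim(\Phi_k-\rho\lambda_k)$. □

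### C. Smoothing with a Positive Limit

*Proof of Theorem 3.* Let $F_\delta=\Phi_\delta-m\lambda=\sum_i\log(\sigma_i^p+\delta)$ and $f=F_{\delta_*}$. By (5), $F_{\delta_k}(X^k)$ decreases by at least $D_k$ at step $k$. It dominates $f(X^k)$, and $f$ is coercive and bounded below. Hence the iterates are bounded, $F_{\delta_k}(X^k)$ has a limit $F_*$, and $\sum D_k<\infty$. Lemma 2 gives square-summable steps. Passing to the limit in (3) and (4) gives stationarity.

For the last assertion, put $\varepsilon_k=\delta_k-\delta_*$ and $A=1+6\delta_*^{-2/p}$. Consider the definable function
$$\mathcal R(X)=\sup_{Z\in\mathcal C}\big\{1-e^{f(Z)-f(X)}-A\|Z-X\|^2\big\}\ge0\qquad(X\in\mathcal C).$$
Differentiating in each singular value shows that $F_{\delta_k}-f$ is $C\varepsilon_k$-Lipschitz. Using $1-e^{-x}\le x$ and Young's inequality in (3) and (4), we get
$$\mathcal R(X^k)\le D_k+C\varepsilon_k^2.\tag{12}$$

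We claim that, for $\theta<1$ close enough to 1 and all large $k$,
$$(f(X^k)-F_*)_+^{2\theta}\le C\mathcal R(X^k).\tag{13}$$
This is trivial if the level sets $\{X\in\mathcal C:e^{f(X)-F_*}=1+v\}$ are empty for small $v>0$. Otherwise, select from them a definable curve $X(v)$ on which $\mathcal R$ is within $v^2$ of its infimum. By (F2), $\|X'(v)\|\le v^{-\theta}$, and we may take $\theta\ge1/2$. The test point $Z=X(v-h)$, with $h=v^{2\theta}/(16A)$, gives
$$\mathcal R(X(v))\ge h/2-4Ah^2v^{-2\theta}=h/4.$$
Since $v^2=o(h)$, this proves (13).

Increase $\theta$ if necessary, so that $\sum\varepsilon_k^\theta<\infty$. Let $u_k=F_{\delta_k}(X^k)-F_*$. Then $u_k\le(f(X^k)-F_*)_++C\varepsilon_k$, so (12) and (13) give $u_k^\theta\le C(\sqrt{D_k}+\varepsilon_k^\theta)$. When $D_k>0$, concavity yields
$$u_k^{1-\theta}-u_{k+1}^{1-\theta}\ge\frac{(1-\theta)D_k}{u_k^\theta}\ge\frac{cD_k}{\sqrt{D_k}+\varepsilon_k^\theta}\ge c\big(\sqrt{D_k}-\varepsilon_k^\theta\big)$$
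with $c>0$. The inequality between the outer terms also holds when $D_k=0$. Thus $\sum\sqrt{D_k}<\infty$, and Lemma 2 completes the proof. □

## V. Failure under Faster Schedules

**Theorem 4.** *(a) For every $p\in[1,2]$ and $a>p/2$, there are a $3\times3$ completion problem and a run of Algorithm 1 with $\delta_k=k^{-a}$, from a suitable feasible start, whose iterates converge but identify no rank along any infinite set.*

*(b) For $p=2$, there are a $3\times3$ completion problem and a schedule $\delta_k\to0$ with $1\le\delta_k/\delta_{k+1}\le16$ such that the iterates from the default start are bounded, but $\sigma_i(X^{k+1})-\sigma_i(X^k)\not\to0$ for some $i$.*

Both problems have $\tau=0$.

### A. Sharpness of the Threshold

*Proof of (a).* Let the entries $(2,1)$ and $(3,2)$ be missing in
$$X(y)=\begin{pmatrix}b/\sqrt2&b/\sqrt2&0\\y&0&0\\0&y&0\end{pmatrix},\qquad b>0.$$
Swapping rows 2 and 3 together with columns 1 and 2 preserves the subproblem at $X(x)$. By convexity, it has a minimizer of the form $X(y)$, and we select that one. For $p>1$ it is the only minimizer.

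In fixed orthonormal bases, $X(y)$ has columns $(b,y,0)^\top$, $(0,0,y)^\top$ and $0$. For $b=1$ and $\omega=\sqrt{1+x^2}$, the objective is therefore
$$q(y)=\omega^{-p}\left[\frac{(1+xy)^2}{(\omega^p+s^p)^{2/p}}+\frac{(y-x)^2}{s^2}\right]^{p/2}+\frac{|y|^p}{|x|^p+s^p}.$$
It is strictly convex and coercive. Its minimizer $\phi_s(x)$ is continuous in $x$, and $\phi_s(0)=0$.

For fixed $\xi$, differentiation gives $xq'(x-\xi s^2/x)\to p(1-\xi)$ as $x\to0^+$ and $s/x\to0$. Taking $\xi=3/4$ and $\xi=5/4$ brackets the minimizer. Scaling $b,x,y,s$ by a common factor leaves the objective unchanged. Hence there is $\kappa>0$ such that, for every $b$,
$$\phi_s(x)>0,\qquad x^2-3s^2\le\phi_s(x)^2\le x^2-s^2\qquad(s/\kappa\le x\le\kappa b).\tag{14}$$

Since $a>p/2$, the tails $S_k=\sum_{j\ge k}s_j^2$ are finite, and $S_k/s_k^2\to\infty$. Set $\bar x=(3S_1+s_1^2/\kappa^2)^{1/2}$, $b=\bar x/\kappa$ and $I_k=[\sqrt{S_k},\sqrt{3S_k}]$. For $k$ beyond some $k_0$, (14) applies at both endpoints of $I_k$ and gives $\phi_{s_k}(I_k)\supset I_{k+1}$. By compactness, some $x_{k_0}\in I_{k_0}$ has an orbit with $x_k\in I_k$ for all $k\ge k_0$.

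This point can be reached from time 1. The orbit of $0$ stays at $0$, while by (14) the orbit of $\bar x$ satisfies $x_k^2\ge3S_k+s_1^2/\kappa^2$. The intermediate value theorem supplies a suitable $x_1$.

The resulting iterates converge to the rank-one matrix $X(0)$, and $\sigma_2(X^k)/s_k=x_k/s_k\to\infty$. The first condition in (1) forces $r\le1$, and the second forces $r\ge2$. □

### B. Oscillating Singular Values

*Proof of (b).* Let the entries $(1,3)$ and $(3,2)$ be missing in
$$X=\begin{pmatrix}0&1&v\\1&1&1\\1&1-u&1\end{pmatrix}.$$
The default start is $u_1=1$, $v_1=0$. With $A=XX^\top+\delta I$, the subproblem minimizes $x^\top A^{-1}x$ in each column $x$. A missing entry becomes $x_i=A_{iO}A_{OO}^{-1}x_O$, where $O$ is the set of observed rows. This gives
$$v^+=\frac{vu^2+\delta(2+2v-u)}{2u^2+\delta(6-2u+u^2+\delta)},\qquad u^+=u\,\frac UW,$$
where
$$U=2-2v+v^2+2\delta+\tfrac\delta u(v^2-v+\delta),\qquad W=2-2v+2v^2+\delta(4+v^2+\delta).$$

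Suppose that
$$0<u\le1,\qquad0\le v\le\tfrac12,\qquad u^2/4\le\delta\le u^2.\tag{15}$$
The numerator of $v^+$ lies between $\delta$ and half the denominator, and the denominator is at most $14\delta$. Thus $1/14\le v^+\le1/2$. Moreover, $W<8$, $W-U\ge v^2+\delta$, and
$$2U-W\ge2-2v-\delta v^2-2\tfrac\delta u(v-v^2)\ge\tfrac14.$$
Therefore $1/2\le u^+/u\le1-(v^2+\delta)/8$.

Choose $\delta_{2j-1}=\delta_{2j}=u_{2j-1}^2/4$. By induction, (15) holds at every step, and $1/2\le u_{k+1}/u_k\le\chi$ for a constant $\chi<1$. The schedule has the stated properties, and $u_k\to0$. With $z_k=u_k^2/\delta_k\in[1,4]$,
$$v_{k+1}-v_k=\frac{2-v_k(z_k+4)}{2z_k+6}+o(1).$$
If $v_{k+1}-v_k\to0$, then $v_k=2/(z_k+4)+o(1)$. Since $z_{2j-1}=4$ and $z_{2j}\le4\chi^2$, this keeps $v_{2j}-v_{2j-1}$ away from zero, a contradiction.

As $v_k\ge1/14$ for $k\ge2$, it follows that $\|X^{k+1}\|^2-\|X^k\|^2\not\to0$. The singular values are bounded, so their differences cannot all vanish. □

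## VI. Extension to Tensor Completion

Let $\mathcal C$ now be a nonempty closed convex semialgebraic set of tensors, whose unfoldings $X_{(l)}$ have $m_l$ rows. Algorithm 4 of [1] minimizes
$$\sum_l\alpha_l\,Q_{X^k_{(l)},\delta_{l,k}}(Z_{(l)})$$
over $\mathcal C$, with a nonincreasing schedule for each mode. After discarding zero weights, we have $\alpha_l>0$ and $\sum\alpha_l=1$. Define $Q$, $\Phi$, $N$ and $F$ by the corresponding weighted sums, and put $\bar m=\sum\alpha_lm_l$.

**Theorem 5.** *(a) If each $\delta_{l,k}$ has a positive limit $\delta_{l,*}$, then Theorem 3 holds for the tensor iteration. The summability condition is imposed on each mode, and $\min_l\delta_{l,*}$ is used in the stationarity constant.*

*(b) Suppose that all modes share one schedule and that the hypotheses of Theorem 1 hold. Then the steps are square-summable. There are a number $r$ and an infinite set $\mathcal K$, with $\sum_{k\notin\mathcal K}\delta_k^{2/p}<\infty$, along which $q_k\to r$ and every cluster point satisfies $\sum_l\alpha_l\operatorname{rank}\bar X_{(l)}=r$.*

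*Proof.* Unfoldings are isometries, so Lemma 1 can be summed over $l$. This gives (3) and (4), with the smallest of the values $s$.

In the proof of Lemma 2, the objective of mode $l$ is at most $\bar m/\alpha_l$ at both iterates. For $p>1$, sum (17) over the modes before using optimality. For $p=1$, the subdifferential sum rule gives one matrix $G_l$ per mode. The nonnegative left sides of (18) then have weighted sum at most $\Delta$, and the remaining estimates apply to any one mode. Lemma 2 follows, with a constant that also depends on the weights.

For (a), $F$ is increasing in each smoothing parameter, so it again decreases by at least $D_k$ per step. Also $e^F$ is definable. The proof of Theorem 3 applies with $\varepsilon_k=\sum_l(\delta_{l,k}-\delta_{l,*})$.

For (b), the derivative in Lemma 3 becomes a positively weighted sum over pairs $(l,i)$. Every unfolding therefore has a spectral gap, with $r_{k,l}$ large singular values at a settled index $k$. Repeat the proof of Theorem 1(a) and (b), using $\bar m$ for $m$ and $r_k=\sum_l\alpha_lr_{k,l}$, and splitting mode $l$ at $r_{k,l}$. The numbers $r_k$ lie in a finite set, so positive values of $r_k-r$ stay away from zero, as that proof requires. □

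## VII. Concluding Remarks

For power-law smoothing, bounded runs of IS-p always identify a rank along a set of density one exactly when $0<a\le p/2$. Slower schedules remove the exceptional iterations and then the boundedness assumption. A positive limit of the smoothing, approached fast enough, gives convergence of the iterates.

We do not claim that the identified rank is minimal, or that the exact rank of $X^k$ stabilizes. For vanishing smoothing, convergence to a single matrix is proved only under the condition of Theorem 1(d). We also leave open whether exceptional iterations occur for $p/4<a\le p/2$, and whether the oscillation in Theorem 4(b) can occur with an exactly geometric schedule.

## Appendix: Proofs for Lemmas 1 and 2

We use three known inequalities, with $1\le p\le2$. The first also underlies the analysis in [1].

- For positive semidefinite $L,P$, we have $\|LP\|_p^p\ge\operatorname{tr}(L^pP^p)$ [16].
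- For all $X,Z$, we have $\|P_Z-P_X\|^2\le2\|Z-X\|^2$ [17].
- For all $A,B$, we have $\|\frac{A+B}2\|_p^2+(p-1)\|\frac{A-B}2\|_p^2\le\big(\frac{\|A\|_p^p+\|B\|_p^p}2\big)^{2/p}$ [18].

*Proof of Lemma 1.* Write $Q=Q_{X,\delta}$, and take spectral decompositions $P_X=\sum_j\sigma_jx_jx_j^\top$ and $P_Z=\sum_iz_iu_iu_i^\top$. The weights $w_{ij}=(u_i^\top x_j)^2$ are doubly stochastic, and
$$\sum_{i,j}w_{ij}(z_i-\sigma_j)^2=\|P_Z-P_X\|^2.\tag{16}$$
Put $\rho_{ij}=\big((z_i^p+\delta)/(\sigma_j^p+\delta)\big)^{1/p}$. This is the ratio of the $\ell_p$ norms of $(z_i,s)$ and $(\sigma_j,s)$, so $|\rho_{ij}^{\pm1}-1|\le|z_i-\sigma_j|/s$.

The quantity to be bounded equals $e_1+e_2$, where
$$e_1=Q(Z)-\operatorname{tr}(L^pP_Z^p),\qquad e_2=\sum_{i,j}w_{ij}\,\psi(\rho_{ij}),\qquad\psi(\rho)=\rho^p-1-p\log\rho.$$
We have $e_2\ge0$ because $\psi\ge0$. We have $e_1\ge0$ by [16], because $Q(Z)=\|LP_Z\|_p^p$.

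Both $\psi(y)$ and $\psi(1/y)$ vanish together with their first derivatives at $y=1$. Their second derivatives are at most $p^2\le4$ for $y\ge1$. Hence $\psi(\rho_{ij})\le2(z_i-\sigma_j)^2/s^2$.

For $e_1$, let $n_i=z_i^p/(z_i^p+\delta)\le1$. Apply Jensen's inequality for $t\mapsto t^{p/2}$ in the basis $u_i$, and then bound this function by its tangent at 1:
$$Q(Z)=\operatorname{tr}(P_ZL^2P_Z)^{p/2}\le\sum_in_i\Big(\sum_jw_{ij}\rho_{ij}^2\Big)^{p/2}\le\sum_{i,j}n_iw_{ij}\Big[1+\frac p2(\rho_{ij}^2-1)\Big].$$
The bracket is at most $\rho_{ij}^p+(\rho_{ij}-1)^2$, and $\sum n_iw_{ij}\rho_{ij}^p=\operatorname{tr}(L^pP_Z^p)$. Therefore $e_1\le\sum w_{ij}(z_i-\sigma_j)^2/s^2$. By (16) and [17],
$$e_1+e_2\le3\|P_Z-P_X\|^2/s^2\le6\|Z-X\|^2/s^2.\qquad\square$$

*Proof of Lemma 2.* Keep the notation above, with $X=X^k$, $Z=X^{k+1}$ and $\delta=\delta_k$. Put $K=R+s$ and $\Delta=Q(X)-Q(Z)$. Then $D_k=\Delta+e_1+e_2$ and $Q(Z)\le Q(X)\le m$. The operator norm of $L^{-1}$ is at most $K$.

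*Case $p>1$.* Let $\nu=(Q(X)+Q(Z))/2\le m$. We may assume $\nu>0$. By [18] and the concavity of $t^{p/2}$,
$$Q\Big(\frac{X+Z}2\Big)\le\nu-\frac{p(p-1)}8\nu^{1-2/p}\|L(Z-X)\|_p^2.\tag{17}$$
By optimality, the left side is at least $Q(Z)=\nu-\Delta/2$. Since $\|L(Z-X)\|_p\ge\|Z-X\|/K$ and $\nu^{1-2/p}\ge m^{1-2/p}$, the claim follows.

*Case $p=1$.* Optimality provides a subgradient $G$ of the nuclear norm at $LZ$ with $\langle G,L(X-Z)\rangle\ge0$. Thus $G$ is a contraction, $\langle G,LZ\rangle=Q(Z)$, and
$$Q(X)-\langle G,LX\rangle\le\Delta.\tag{18}$$
We will use the fact that $\|Jb-a\|^2\le2(1-a^\top Jb)$ for any contraction $J$ and unit vectors $a,b$.

Take the reduced singular value decomposition $X=\sum_j\sigma_jx_jy_j^\top$. Then (18) reads $\sum_j\frac{\sigma_j}{\sigma_j+\delta}(1-x_j^\top Gy_j)\le\Delta$. Hence
$$\|P_XG-X\|^2=\sum_j\sigma_j^2\|G^\top x_j-y_j\|^2\le2K^2\Delta.\tag{19}$$

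Next, take the reduced decomposition $LZ=\sum_i\tau_ia_ib_i^\top$, where $0<\tau_i\le m$. The equality $\langle G,LZ\rangle=Q(Z)$ forces $Gb_i=a_i$ and $G^\top a_i=b_i$. In particular, $ZG^\top G=Z$.

Let $Z=P_ZJ$ be the polar decomposition, so that $ZJ^\top=P_Z$. Then $\sum_i\tau_i(1-a_i^\top Jb_i)=Q(Z)-\operatorname{tr}(LP_Z)=e_1$. Since $Z-P_ZG=Z(G-J)^\top G$,
$$\|Z-P_ZG\|^2\le K^2\|LZ(G-J)^\top\|^2=K^2\sum_i\tau_i^2\|a_i-Jb_i\|^2\le2mK^2e_1.\tag{20}$$

Finally, $\psi''(\rho)=\rho^{-2}$ gives $\psi(\rho)\ge(\rho-1)^2/(2\max\{1,\rho\}^2)$. Thus $\psi(\rho_{ij})\ge(z_i-\sigma_j)^2/(2K^2)$, and by (16),
$$\|(P_Z-P_X)G\|^2\le2K^2e_2.\tag{21}$$
The triangle and Cauchy–Schwarz inequalities applied to (19)–(21) give $\|Z-X\|^2\le(2m+4)K^2D_k$. □
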